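# The Next Term of the Worst Case Minimax Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drmota and Szpankowski determined the worst case minimax redundancy of prefix codes for binary memoryless sources, including the constant caused by integer code lengths, with an error $O(n^{-1/9}\log n)$. We find the term that follows this constant. For the class of all binary memoryless sources it has order $\sqrt{(\log n)/n}$, and as the block length $n$ varies it obeys a Gaussian limit law whose variance is an explicit periodic function of $\log n$. It therefore dominates the $n^{-1/2}$ term of the continuous approximation. We also lower the error bound valid for every $n$ to $O(n^{-77/208+\varepsilon})$. The binary alphabet turns out to be the only exception. For three or more letters, rounding contributes its constant plus $O(n^{-13/25+\varepsilon})$, so the next term is an explicit multiple of $n^{-1/2}$.

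**Index Terms:** Universal coding, minimax redundancy, generalized Shannon code, sequences mod 1, lacunary series, central limit theorem.

## 1 Introduction

A universal code loses bits for two reasons: it does not know the source, and its codewords must have integer lengths. For memoryless sources the first loss is known to any order. The second has been known only up to its limiting constant. This paper determines what comes after that constant.

We write $\lg=\log_2$ and $e(y)=e^{2\pi iy}$. The fractional part of $y$ is $\langle y\rangle$, and its distance to the nearest integer is $\|y\|$. The symbols $\ll$ and $\asymp$ hide constants that may depend on the class of sources and on $\varepsilon>0$. For a class $\mathcal S$ of sources over an alphabet $\mathcal A$, the *worst case minimax redundancy* is
$$R_n^*(\mathcal S)=\min_{C_n}\sup_{P\in\mathcal S}\max_{x\in\mathcal A^n}\big[\,|C_n(x)|+\lg P(x)\big],$$
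where $C_n$ ranges over binary prefix codes on $\mathcal A^n$. Put $M(x)=\sup_{P\in\mathcal S}P(x)$ and $d_n=\sum_xM(x)$. Shtarkov [15] showed that $\lg d_n\le R_n^*\le\lg d_n+1$. For the class $\mathcal M_0(m)$ of all memoryless sources on $m$ letters, Szpankowski [16] obtained a complete expansion, which begins
$$\lg d_n=\frac{m-1}2\lg\frac n2+\lg\frac{\sqrt\pi}{\Gamma(m/2)}+\frac{c_m}{\sqrt n}+O\Big(\frac1n\Big),\qquad c_m=\frac{\sqrt2\,m\,\Gamma(m/2)}{3\ln2\;\Gamma((m-1)/2)}.\tag{1}$$

Drmota and Szpankowski [3] proved that a generalized Shannon code attains $R_n^*$. For the class $\mathcal M_0^{a,b}$ of Bernoulli sources $P_p$ with $a\le p\le b$, they deduced [3, Theorem 3]
$$R_n^*(\mathcal M_0^{a,b})=\rho(n)+O(n^{-1/9}\ln n),\tag{2}$$
where
$$\rho(n)=\frac12\lg n+\lg C_{a,b}-\lg\ln2,\qquad C_{a,b}=\frac1{\sqrt{2\pi}}\int_a^b\frac{dp}{\sqrt{p(1-p)}}.$$
When $0<a<b<1$ their error is $O(n^{-1/3}\ln n)$. We know of no sharper estimates. Related later work includes nonasymptotic bounds for a single distribution [1] and the average redundancy of Shannon codes for known Markov sources [11].

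The error in (2) leaves open whether the term $c_m/\sqrt n$ of (1) describes actual codes. We show that it does so precisely when $m\ge3$. For $m=2$ we prove instead that
$$R_n^*(\mathcal M_0(2))=\frac12\lg\frac{\pi n}2-\lg\ln2+\frac{2}{\pi\ln2}\sqrt{\frac{V(\rho(n))\ln n}{n}}\;Z_n,\tag{3}$$
where $V$ is an explicit positive periodic function and the sequence $Z_n$ has a standard normal limiting distribution. The logarithm comes from words in which one letter is rare. Words with $k$ rare letters have total weight about $k^{-1/2}$, and the squares of these weights form a harmonic sum.

Several classical ideas enter the proof. Exponential sums were brought to this problem in [3]. The connection between series such as $\sum k^{-1/2}e^{ick\ln k+ikx}$ and lacunary series goes back to Hardy and Littlewood [5] and Paley [13], and Weiss [18] developed its probabilistic consequences. The central limit theorem for lacunary series is due to Salem and Zygmund [14]. Our periodic variance is an instance of the resonance phenomenon of Erdős and Fortet (see [9]). Deriving a limit law from a mean square truncation follows the work of Heath-Brown [6] and Bleher [2] on lattice points. Those works average over a real parameter, whereas block lengths are integers. The main new step, Lemma 5, compensates for this by using the slow drift of $\rho(n)$.

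Section 2 states the results. Section 3 treats binary sources, and Section 4 treats larger alphabets.

## 2 Summary of Main Results

The effect of rounding is described by
$$\psi(y)=2^{\langle y\rangle}\ln2-1 .$$
This function has mean zero, satisfies $|\psi|<1/2$, and has Fourier coefficients $\hat\psi(h)=\ln2/(\ln2-2\pi ih)$ for $h\ne0$. The following lemma is a convenient form of [3, Theorem 1].

**Lemma 1.** *Suppose $M(x)>0$ for all $x$, and let $D_n(r)=\sum_xM(x)\psi(r-\lg M(x))$. Then $R_n^*\le r$ if and only if $d_n+D_n(r)\le2^r\ln2$. In particular,*
$$R_n^*=\lg d_n-\lg\ln2+O\Big(\sup_r|D_n(r)|/d_n\Big).\tag{4}$$

**Proof.** A code has worst case redundancy at most $r$ exactly when $|C_n(x)|\le\lfloor r-\lg M(x)\rfloor$ for all $x$. By Kraft's theorem such a code exists exactly when $\sum_x2^{-\lfloor r-\lg M(x)\rfloor}\le1$. Now use $2^{-\lfloor y\rfloor}=2^{-y}(1+\psi(y))/\ln2$. Formula (4) follows because $|D_n|\le d_n/2$. ∎

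### 2.1 Binary Sources

Fix $0\le a<b\le1$, and let $\kappa\in\{0,1,2\}$ count the points of $\{0,1\}$ that lie in $[a,b]$. Set
$$E_n=R_n^*(\mathcal M_0^{a,b})-\rho(n),\qquad V(r)=\sum_{j\ge0}2^{-j/2}\int_0^1\psi(r+y)\,\psi(r+2^jy)\,dy .$$
The function $V$ has period one. We show in Section 3.1 that it is continuous, positive and not constant.

**Theorem 1.** (i) *Let $\kappa\ge1$, and define $Z_n$ for $n\ge2$ by*
$$E_n=\frac{\kappa}{C_{a,b}\ln2}\sqrt{\frac{V(\rho(n))\ln n}{2\pi n}}\;Z_n .$$
*Then for every real $z$,*
$$\lim_{N\to\infty}\frac1N\#\{2\le n\le N:Z_n\le z\}=\frac1{\sqrt{2\pi}}\int_{-\infty}^ze^{-t^2/2}\,dt .$$

(ii) *Let $\kappa=0$. Then $\#\{n\le N:|E_n|>z/\sqrt n\}\ll N/z^2$, uniformly in $z\ge1$.*

**Remark.** The case $[a,b]=[0,1]$ is (3). Whenever $\kappa\ge1$, each sign of $E_n$ occurs with density $1/2$, and $\sqrt n\,|E_n|\to\infty$ along a set of density one. Thus the error in (2) is not $O(n^{-1/2})$, and $R_n^*$ has no expansion of the form (1). Part (ii) is an upper bound only.

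The next result holds without exceptional block lengths.

**Theorem 2.** *For all $0\le a<b\le1$ we have $E_n=O(n^{-77/208+\varepsilon})$.*

Since $77/208=0.370\ldots$, this improves both estimates of [3]. We do not know whether $E_n=O(n^{-1/2+\varepsilon})$ for every $n$. That question is of the same kind as the Gauss circle problem.

### 2.2 Larger Alphabets

**Theorem 3.** *For every fixed $m\ge3$,*
$$R_n^*(\mathcal M_0(m))=\frac{m-1}2\lg\frac n2+\lg\frac{\sqrt\pi}{\Gamma(m/2)}-\lg\ln2+\frac{c_m}{\sqrt n}+O(n^{-13/25+\varepsilon}).$$

For large alphabets, any prescribed number of terms of the expansion (1) survives rounding.

**Theorem 4.** *For every $A>0$ there is $m_0$ such that $R_n^*(\mathcal M_0(m))=\lg d_n-\lg\ln2+O(n^{-A})$ for each fixed $m\ge m_0$.*

## 3 Analysis of Binary Sources

Let $B(y)=\langle y\rangle-\frac12$. Since $\psi$ has mean zero,
$$\psi(y)=\int_0^1\big(\mathbf 1[\langle y\rangle\ge s]-1+s\big)\psi'(s)\,ds=\int_0^1\big(B(y)-B(y-s)\big)\psi'(s)\,ds .\tag{5}$$
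We use four known results.

**(T1)** For $J\ge1$ there are real trigonometric polynomials $\psi_J^-\le\psi\le\psi_J^+$ of degree at most $J$ with $\int_0^1(\psi_J^+-\psi_J^-)\ll1/J$. Hence $\hat\psi_J^\pm(h)=\hat\psi(h)+O(1/J)$ for all $h$. They are obtained by inserting Selberg's polynomials for intervals [12, Chapter 1] into (5).

**(T2)** (Van der Corput's test [17, Theorems 5.9 and 5.13].) Let $q\ge2$, $Q=2^{q-1}$ and $U\ge1$. If $F$ is real and smooth, and $|F^{(q)}|\asymp\lambda$ on an interval of length at most $U$, then over that interval
$$\sum_k e(F(k))\ll_q U\lambda^{1/(2Q-2)}+U^{1-2/Q}\lambda^{-1/(2Q-2)} .$$

**(T3)** (Van der Corput's transform [10, Chapter III, §1].) Let $F,g$ be fixed smooth real functions on $[a',b']$ with $F''<0$. For $1\le h\le n$,
$$\sum_{a'n\le k\le b'n}g\Big(\frac kn\Big)e\Big(hnF\Big(\frac kn\Big)\Big)=\sum_{\substack{p\in[a',b']\\ hF'(p)\in\mathbb Z}}\frac{g(p)\sqrt n}{\sqrt{h|F''(p)|}}\,e\Big(hn(F(p)-pF'(p))-\frac18\Big)+O\Big(\sqrt{\frac nh}+\ln2h\Big).$$

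**(T4)** (A special case of Huxley [8, Proposition 3], restated in [4, Proposition 4.3].) Let $F\in C^3[1,2]$ satisfy $C^{-1}\le|F^{(j)}|\le C$ for $j=1,2,3$, and $F'F'''<0$. For $2\le U\le U'\le2U$,
$$\sum_{U\le k\le U'}B(UF(k/U))\ll_{C,\varepsilon}U^{131/208+\varepsilon}.$$

### 3.1 Proof of Theorem 1

For real $0<k<n$ put
$$f_n(k)=n\lg n-k\lg k-(n-k)\lg(n-k),\qquad A_n(k)=\sqrt{\frac n{k(n-k)}} .$$
A word with $k$ ones, where $an\le k\le bn$ and $0<k<n$, has $M(x)=2^{-f_n(k)}$. By Stirling's formula,
$$\binom nk2^{-f_n(k)}=\frac{A_n(k)}{\sqrt{2\pi}}+O\big(\min(k,n-k)^{-3/2}\big).$$
On all other words $M$ equals $P_a$ or $P_b$, so their total weight is at most 2. Therefore
$$d_n=C_{a,b}\sqrt n+O(1),\qquad D_n(\rho(n)+u)=\frac{\Sigma_n(u)}{\sqrt{2\pi}}+O(1),\tag{6}$$
where
$$\Sigma_n(u)=\sum_{an\le k\le bn,\ 0<k<n}A_n(k)\,\psi\big(\rho(n)+u+f_n(k)\big).$$
Lemma 1 now reads
$$E_n\le u\iff\Sigma_n(u)+O(1)\le C_{a,b}\sqrt{2\pi n}\,(2^u-1),\tag{7}$$
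with the $O(1)$ term bounded uniformly in $n$ and $u$.

Let $N$ be large, let $L=\lg N$, and let $n$ be uniformly distributed on the integers of $(N,2N]$. Write $\|\cdot\|_N$ for the corresponding $L^2$ norm. Define
$$\phi(\xi)=\lg(1+2^{-\xi}),\qquad\gamma_h=\hat\psi(h)\sqrt{\frac{\ln2}{|h|}}\;e\Big(-\frac{\operatorname{sgn}h}8\Big).$$
Since $\phi(-\xi)=\phi(\xi)+\xi$,
$$h\phi(-\xi)\equiv h\phi(\xi)\pmod1\qquad\text{whenever }h\xi\in\mathbb Z.\tag{8}$$
For an integer $H_0\ge1$ introduce the real functions
$$X_{H_0}(n)=\sum_{0<|h|\le H_0}\gamma_h\,e(h\rho(n))\sum_{0\le\xi<L,\ h\xi\in\mathbb Z}e(nh\phi(\xi)),$$
$$V_{H_0}(r)=\sum_{j\ge0}2^{-j/2}\sum_{0<2^j|h|\le H_0}\overline{\hat\psi(h)}\,\hat\psi(2^jh)\,e\big((2^j-1)hr\big).$$

By Parseval's identity and $\hat\psi(h)\ll1/|h|$, we have $V_{H_0}\to V$ uniformly. The coefficient of $e(r)$ in $V$ is $2^{-1/2}\overline{\hat\psi(1)}\hat\psi(2)\ne0$, so $V$ is not constant. With $y_h=\hat\psi(h)e(hr)\mathbf 1[|h|\le H_0]$,
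$$V_{H_0}(r)=\frac12\sum_h|y_h|^2+\frac12\sum_{h\text{ odd}}\sum_{i,j\ge0}2^{-|i-j|/2}\,\overline{y_{2^ih}}\,y_{2^jh}\ \ge\ |\hat\psi(1)|^2>0,$$
because the matrix $(2^{-|i-j|/2})$ is positive semidefinite.

The theorem rests on two lemmas, proved in Sections 3.2 and 3.3.

**Lemma 2.** *If $\kappa=0$, then $\|\Sigma_n(u)\|_N\ll1$ uniformly in $u$. If $\kappa\ge1$, then*
$$\limsup_{N\to\infty}\ \sup_{|u|\le1/L}L^{-1/2}\,\|\Sigma_n(u)-\kappa X_{H_0}(n)\|_N\ll H_0^{-1/25}.$$

**Lemma 3.** *For fixed $H_0$, the variable $X_{H_0}(n)/\sqrt{V_{H_0}(\rho(n))\ln N}$ converges in distribution to the standard normal law as $N\to\infty$.*

To prove part (i), put
$$c=C_{a,b}\sqrt{2\pi}\ln2,\qquad \mathcal E=c\sqrt{n/L}\,E_n,\qquad \mathcal X=\kappa X_{H_0}(n)/\sqrt L,\qquad u_t=\frac tc\sqrt{\frac LN}.$$
For fixed $t$, relation (7) becomes
$$\mathcal E\le t\sqrt{n/N}\iff\Sigma_n(u_t)/\sqrt L+o(1)\le t\sqrt{n/N}.\tag{9}$$

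Let $\eta>0$. By Lemma 3 and the uniform boundedness of $V_{H_0}$, there is $t_0$, independent of $H_0$, such that $|\mathcal X|\le t_0$ with probability at least $1-\eta$ for large $N$. Consider the finite grid of points $t\in\eta\mathbb Z$ with $|t|\le t_0+3\eta$. Take $H_0$ large, and then $N$ large. By Lemma 2 and Chebyshev's inequality, with probability at least $1-\eta$ we have $|\Sigma_n(u_t)/\sqrt L-\mathcal X|\le\eta/2$ at all grid points.

When both events occur, choose grid points $t_\pm$ such that $\pm(t_\pm\sqrt{n/N}-\mathcal X)\in[\eta,3\eta]$. Applying (9) to both gives $|\mathcal E-\mathcal X|\le3\eta$.

Now $\eta$ is arbitrary and $V_{H_0}/V\to1$ uniformly. Lemma 3 therefore shows that
$$\frac{\mathcal E}{\kappa\sqrt{V(\rho(n))\ln2}}=Z_n\sqrt{\frac{\ln n}{\ln N}}$$
is asymptotically standard normal. Summing over dyadic ranges of $n$ proves (i).

For part (ii), take $u=\pm z/\sqrt{2N}$. Since $E_n$ is bounded, we may assume that $u$ is bounded. If $|E_n|>z/\sqrt n$, then (7) gives $|\Sigma_n(u)|+1\gg z$ for one of the two signs. By Lemma 2 this has probability $O(z^{-2})$, and we again sum over dyadic ranges. ∎

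### 3.2 Proof of Lemma 2

Fix a smooth even function $w\ge0$, supported in $[-1,1]$, with $\sum_{\tau\in\mathbb Z}w(\xi-\tau)=1$. Note that $f_n'(k)=\lg((n-k)/k)$. We call the part of a sum over $k$ selected by $w(f_n'(k)-\tau)$ its *block* $\tau$. In this block $\min(k,n-k)\asymp K:=n2^{-|\tau|}$, and so
$$\sum_kA_n(k)\,w(f_n'(k)-\tau)\ll K^{1/2}.\tag{10}$$

**Lemma 4.** *Uniformly in integers $h\ge1$ and $\tau$, and in real $\alpha$,*
$$\sum_{0<k<n}A_n(k)w(f_n'(k)-\tau)\,e(hf_n(k)+\alpha k)=\sqrt{\frac{\ln2}h}\sum_{\xi:\ h\xi+\alpha\in\mathbb Z}w(\xi-\tau)\,e\Big(nh\phi(\xi)-\frac18\Big)+O\Big(\frac1{K\sqrt h}\Big).$$

**Proof.** If $hK<1$, the error term absorbs both sums. Assume $hK\ge1$. Put $p(s)=1/(1+2^s)$ and $q(s)=np(s)(1-p(s))$. Poisson summation and the substitution $k=np(s)$ turn the left side into
$$\sum_{\xi:\ h\xi+\alpha\in\mathbb Z}\ln2\int\sqrt{q(s)}\,w(s-\tau)\,e(h\Phi_\xi(s))\,ds,\qquad\Phi_\xi(s)=f_n(np(s))-\xi np(s).$$
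Here $\Phi_\xi'(s)=-(s-\xi)q(s)\ln2$ and $\Phi_\xi(\xi)=n\phi(\xi)$. On $|s-\tau|\le3$, the function $q/K$ is bounded above and away from zero, and each of its derivatives is bounded, uniformly in $n$ and $\tau$.

For the $O(h)$ values of $\xi$ with $|\xi-\tau|\le2$, stationary phase [7, Theorem 7.7.5] with large parameter $hK$ gives the stated term with error $O(K^{1/2}(hK)^{-3/2})$. For every other $\xi$, two integrations by parts give $O(K^{1/2}(hK|\xi-\tau|)^{-2})$. The errors total $O(h^{-1/2}K^{-1}+h^{-1}K^{-3/2})$, which suffices. ∎

**Lemma 5.** *Let $H$ be an integer with $1\le H\le N^{12/23}$, and let $T\ge1$ satisfy $2^T\le2NH^{-23/12}$. For any constants $c_{h,\xi}$ of modulus at most 1,*
$$\Big\|\sum_{H\le h<2H}\ \sum_{|\xi|\le T,\ h\xi\in\mathbb Z}c_{h,\xi}\,e\big(h\rho(n)+nh\phi(\xi)\big)\Big\|_N^2\ll TH^{35/12}\ln2H .$$

**Proof.** By (8) we may assume $\xi\ge0$. Let $G=\lceil H^{1/3}\rceil$. Cut the range of $h$ into consecutive intervals of length $G$, indexed by $i$. Cut $[0,1)$ into $\lceil N/H\rceil$ equal arcs, indexed by $j$. Their length $\delta$ lies between $H/(2N)$ and $H/N$. Let $\mu_{ij}$ count the pairs $(h,\xi)$ with $h$ in interval $i$ and $\langle h\phi(\xi)\rangle$ in arc $j$. We first show that
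$$\sum_{i,j}\mu_{ij}^2\ll TH^{11/4}\ln2H.\tag{11}$$

*Step 1: one unit interval of $\xi$.* Fix an integer $0\le\tau\le T$, put $\theta=2^{-\tau}$, and note that $\delta H/\theta\le2H^{1/12}$. Let $\mu^\tau_{ij}$ count only the pairs with $\xi=\tau+\nu/h$, $0\le\nu<h$. Cut the range of $\nu$ into $O(H/G)$ intervals of length $G$. The Cauchy–Schwarz inequality gives
$$\sum_{i,j}(\mu_{ij}^\tau)^2\ll\frac HG\,\mathcal P,$$
where $\mathcal P$ counts the admissible pairs $(h,\nu)$, $(h+s,\nu+t)$ with $|s|,|t|<G$ and $\|\Delta(\nu)\|\le\delta$, and
$$\Delta(\nu)=(h+s)\,\phi\Big(\tau+\frac{\nu+t}{h+s}\Big)-h\,\phi\Big(\tau+\frac\nu h\Big).$$

The case $s=t=0$ contributes $O(H^2)$. Fix $h$ and $(s,t)\ne(0,0)$, and put $y=t-s\nu/h$, so that $|y|<2G$. The two arguments of $\phi$ differ by $y/(h+s)$, and $\phi''\asymp\theta$ on $[\tau,\tau+1]$. Hence $\Delta'(\nu)$ has the sign of $y$, and $|\Delta'(\nu)|\asymp\theta|y|/H$.

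The condition $|y|\ge1$ defines at most two intervals of $\nu$. On each, $\Delta$ is monotone and varies by $O(G)$. It stays within $\delta$ of a given integer for $O(1+\delta H/\theta)$ integers $\nu$. These intervals therefore contain $O(GH^{1/12})$ solutions. If $s=0$, there are no others.

If $s\ne0$, put $\sigma=\sqrt{|s|/H}\le1$. Where $\sigma\le|y|<1$, the function $\Delta$ varies by $O(1)$, and the same argument gives $O(H^{1/12}/\sigma)$ solutions. The condition $|y|<\sigma$ holds for $O(1+\sigma H/|s|)=O(1/\sigma)$ integers. Altogether,
$$\mathcal P\ll H^2+H^{13/12}\Big(G^3+G\sum_{1\le s<G}\sqrt{H/s}\Big)\ll H^{25/12},$$
and thus $\sum_{i,j}(\mu^\tau_{ij})^2\ll H^{11/4}$.

*Step 2: different values of $\tau$.* If $2^\tau\ge8H$, the numbers $h\phi(\xi)$ belonging to $\tau$ lie in $[H\theta/2,3H\theta]\subset(0,\frac12)$. Also $\delta\le2H\theta$. So an arc meets only $O(1)$ of these ranges, and it receives contributions from $O(\ln2H)$ values of $\tau$ in all. Another application of Cauchy–Schwarz proves (11).

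*Step 3: averaging over $n$.* Choose a smooth $W\ge\mathbf 1_{[1,2]}$ supported in $[\frac12,3]$. For integers $|s|<H$ define
$$\mathcal K(s,\alpha)=\frac1N\sum_nW(n/N)\,e(s\rho(n)+n\alpha).$$
Poisson summation gives
$$|\mathcal K(s,\alpha)|\le\sum_{l\in\mathbb Z}\Big|\int W(x)\,e\Big(\frac s2\lg x+N(\alpha-l)x\Big)dx\Big| .$$
Each integral is $O((1+|s|)^{-1/2})$ by the second derivative estimate for integrals. If $N|\alpha-l|\ge4H$, two integrations by parts bound it by $O((N|\alpha-l|)^{-2})$. Consequently
$$\mathcal K(s,\alpha)\ll(1+|s|)^{-1/2}\big(1+N\|\alpha\|/H\big)^{-2}.$$
Expanding the square, we bound the squared norm in the lemma by a constant times
$$\sum_{i,j,i',j'}\mu_{ij}\,\mu_{i'j'}\,\frac{g_{i-i'}}{(1+\operatorname{dist}(j,j'))^2},$$
where the distance is cyclic, $g_i=1$ for $|i|\le1$, and $g_i=(G|i|)^{-1/2}$ otherwise. Since $\sum_{|i|\le H/G}g_i\ll1+\sqrt H/G\ll H^{1/6}$, this expression is $O(H^{1/6}\sum\mu_{ij}^2)$. Now apply (11). ∎

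We turn to Lemma 2. Split $\Sigma_n(u)$ into blocks. By (10), those with $|\tau|>L$ contribute $O(1)$. For $|\tau|\le L$ put $K_\tau=N2^{-|\tau|}$ and $J_\tau=K_\tau^{12/23}$, and replace $\psi$ in block $\tau$ by $\psi^\pm_{J_\tau}$. The weights are nonnegative, so the resulting sums satisfy
$$\Sigma^--O(1)\le\Sigma_n(u)\le\Sigma^++O(1).$$
It suffices to prove the assertions for $\Sigma^\pm$.

The constant Fourier coefficients contribute $\ll\sum_\tau K_\tau^{1/2}/J_\tau=\sum_\tau K_\tau^{-1/46}\ll1$. To treat the others, let $I=\{\xi:a\le p(\xi)\le b\}$. For blocks with $[\tau-1,\tau+1]\subset I$, apply Lemma 4 with $\alpha=0$. For the finitely many fixed blocks cut by an endpoint of $I$, apply (T3) with $F$ the binary entropy function. This gives the main term of Lemma 4 restricted to $\xi\in I$, with error $O(h^{-1/2})$, since $h\le N^{12/23}$. The Fourier coefficients are $O(1/h)$, so all these errors sum to $O(1)$. Thus
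$$\Sigma^\pm=2\operatorname{Re}\sum_{h\ge1}\ \sum_{\xi\in I,\ h\xi\in\mathbb Z}c_{h,\xi}\,e\big(h\rho(n)+nh\phi(\xi)\big)+O(1),\tag{12}$$
where
$$c_{h,\xi}=\sqrt{\frac{\ln2}h}\;e\Big(hu-\frac18\Big)\sum_{|\tau|\le L}w(\xi-\tau)\,\hat\psi^\pm_{J_\tau}(h).$$

These coefficients do not depend on $n$ and are $O(h^{-3/2})$. They vanish unless $h\le N^{12/23}$ and $2^{|\xi|}\le2Nh^{-23/12}$. By Lemma 5, the part $H\le h<2H$ of (12) has norm
$$\ll(TH^{-1/12}\ln2H)^{1/2}\ll T^{1/2}H^{-1/25},$$
where $T\le L+1$. If $\kappa=0$, then $I$ is bounded and we may take $T\ll1$. Summing over dyadic $H$ proves the first assertion.

If $\kappa\ge1$, the terms with $h>H_0$ have norm $O(\sqrt L\,H_0^{-1/25})$. For $h\le H_0$ and $|\xi|\le L+1$, (T1) gives
$$c_{h,\xi}=\gamma_h+O_{H_0}\big(|u|+2^{-(L-|\xi|)/2}\big).$$
Up to a bounded set, $I$ consists of $\kappa$ of the two half-lines $\pm\xi\ge0$, and by (8) these give the same exponentials. For $|u|\le1/L$, the terms with $h\le H_0$ therefore sum to $\kappa X_{H_0}(n)+O_{H_0}(1)$. ∎

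### 3.3 Proof of Lemma 3

We use a compensated exponential, as in proofs of martingale central limit theorems. Constants in this subsection may depend on $H_0$ and on a fixed real $t$. Put $\ell=\lfloor L^{1/8}\rfloor$ and
$$\beta_h(x)=\frac{\gamma_h\,e(h\rho(x))}{\sqrt{V_{H_0}(\rho(x))\ln2}} .$$
For $x\asymp N$ we have $\beta_h\ll1$ and $\beta_h'\ll1/N$. For integers $\ell\le\tau\le L-\ell$ define the real function
$$Y_\tau(x)=L^{-1/2}\sum_{0<|h|\le H_0}\beta_h(x)\sum_{\tau\le\xi<\tau+1,\ h\xi\in\mathbb Z}e(xh\phi(\xi)),$$
and put $Y_\tau=0$ for other $\tau$. Then $Y_\tau\ll L^{-1/2}$ and $Y_\tau'\ll2^{-\tau}$.

The variable in the lemma equals $Y(n)+O(\ell/\sqrt L)$, where $Y=\sum_\tau Y_\tau$. Since $Y'\ll2^{-\ell}$, we may replace $n$ by a real variable $x$ uniform on $[N,2N]$. Let $\mathbf E$ denote expectation over $x$.

*Step 1: resonances.* Put
$$U_\tau=Y_\tau^2+2Y_\tau(Y_{\tau+1}+\dots+Y_{\tau+\ell-1}).$$
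This is a sum of $O(\ell)$ terms
$$L^{-1}\beta_h\overline{\beta_{h'}}\;e\big(x(h\phi(\xi)-h'\phi(\xi'))\big),\qquad\tau\le\xi<\tau+1,\quad\xi'\ge\tau .$$
Their frequencies are
$$h\phi(\xi)-h'\phi(\xi')=\frac{2^{-\xi}}{\ln2}\big(h-h'2^{\xi-\xi'}\big)+O(4^{-\tau}).$$
Call a term *resonant* if $h=h'2^{\xi-\xi'}$. Because $\xi-\xi'\in(H_0!)^{-1}\mathbb Z$, the nonzero values of $h-h'2^{\xi-\xi'}$ are bounded away from zero. For large $N$, every nonresonant term therefore has frequency $\gg2^{-\tau}$ in absolute value.

A rational power of 2 is rational only when the exponent is an integer. Resonance thus means $h'=2^jh$ and $\xi'=\xi+j$ for an integer $j\ge0$. Let $v_\tau$ be the sum of the $O(1)$ resonant terms of $U_\tau$. It is real, $v_\tau\ll1/L$, and $v_\tau'\ll2^{-\tau}$.

*Step 2: telescoping.* Let
$$F_\tau=\exp\sum_{\sigma\ge\tau}\Big(itY_\sigma+\frac{t^2}2v_\sigma\Big).$$
Then $F_\tau\ll1$, $F_\tau'\ll2^{-\tau}$, and $F_\tau=1$ for $\tau>L-\ell$. Taylor's formula gives
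$$F_\tau-F_{\tau+1}=F_{\tau+1}\Big(itY_\tau-\frac{t^2}2(Y_\tau^2-v_\tau)\Big)+O(L^{-3/2}),$$
$$F_{\tau+1}=F_{\tau+\ell}\big(1+it(Y_{\tau+1}+\dots+Y_{\tau+\ell-1})\big)+O(\ell^2/L).$$
Combining the two,
$$F_\tau-F_{\tau+1}=F_{\tau+\ell}\Big(itY_\tau-\frac{t^2}2(U_\tau-v_\tau)\Big)+O(\ell^2L^{-3/2}).$$
The last bracket is a sum of $O(\ell)$ terms $g(x)e(\omega x)$ with $g\ll1$, $g'\ll1/N$ and $|\omega|\gg2^{-\tau}$. For $\tau\le L-\ell$, one integration by parts gives
$$\mathbf E\big[F_{\tau+\ell}(x)g(x)e(\omega x)\big]\ll2^\tau(N^{-1}+2^{-\tau-\ell})\ll2^{-\ell}.$$
Summing over $\tau$ and writing $v=\sum_\tau v_\tau$, we obtain
$$\mathbf E\exp(itY+t^2v/2)=1+O(L\ell2^{-\ell}+\ell^2L^{-1/2})=1+o(1).\tag{13}$$

*Step 3: the variance.* By the description of the resonant terms,
$$v=\sum_{0<|h|\le H_0}|h|\,|\beta_h|^2+2\sum_{j\ge1}\ \sum_{0<2^j|h|\le H_0}\beta_h\overline{\beta_{2^jh}}\;\frac1L\sum_{\substack{\ell\le\xi\le L-\ell\\ h\xi\in\mathbb Z}}e\big(x\Omega_{h,j}(\xi)\big)+O(\ell/L),$$
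where
$$\Omega_{h,j}(\xi)=h\phi(\xi)-2^jh\,\phi(\xi+j)=-\frac{h(1-2^{-j})}{2\ln2}\,4^{-\xi}\big(1+O(2^{-\xi})\big).$$
For $\xi\ge L/2$ we have $e(x\Omega_{h,j}(\xi))=1+O(N4^{-\xi})$. These terms of the innermost sum add up to $|h|L/2+O(\ell)$.

For $\xi<\xi'$ in the range of summation, $|\Omega_{h,j}(\xi)-\Omega_{h,j}(\xi')|\gg4^{-\xi}$. The sum over $\xi<L/2$ therefore has mean square
$$\ll L+\sum_{\xi<\xi'<L/2}4^\xi/N\ll L,$$
so it is negligible after division by $L$. Hence, up to an error tending to zero in probability, $v$ equals
$$\sum_{j\ge0}\ \sum_{0<2^j|h|\le H_0}|h|\,\beta_h\overline{\beta_{2^jh}}=1 .$$
The last equality follows from the definition of $V_{H_0}$, since $|h|\gamma_h\overline{\gamma_{2^jh}}=2^{-j/2}\hat\psi(h)\overline{\hat\psi(2^jh)}\ln2$. As $v$ is bounded, (13) gives $\mathbf Ee^{itY}\to e^{-t^2/2}$. ∎

### 3.4 Proof of Theorem 2

By (4) and (6), we need $\Sigma_n(u)\ll n^{131/208-1/2+\varepsilon}$ uniformly in $u$. By (5), the symmetry $k\mapsto n-k$ and partial summation, it is enough to show that
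$$\sum_{k_1<k\le k_2}B(r+f_n(k))\ll K^{131/208+\varepsilon}\tag{14}$$
uniformly in $r$, whenever $1\le K\le k_1<k_2\le2K\le n/2$.

Since $f_n'''$ vanishes at $n/2$, we pass to an inverse function. On $[K,2K]$ the derivative $f_n'$ varies by at most $\lg3$. Choose an integer $q$ such that $g(k)=r+f_n(k)-qk$ satisfies $-4\le g'\le-1$ there. We have $|g''|\asymp K^{-1}$ and $0\le g'''\ll K^{-2}$. The inverse function $\tilde g$ is defined on an interval of length $\asymp K$, and
$$|\tilde g''|=\frac{|g''|}{|g'|^3}\asymp K^{-1},\qquad|\tilde g'''|=\frac{3g''^2-g'g'''}{|g'|^5}\asymp K^{-2}.$$

Shrink this interval to have integer endpoints, and translate it by an integer to the form $[U,2U]$. Add an integer multiple of the variable to $\tilde g$, so that its first derivative has size $\asymp1$ and sign opposite to $\tilde g'''$. Then (T4) gives $\sum_lB(\tilde g(l))\ll K^{131/208+\varepsilon}$ over every subinterval.

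Put $l_1=g(k_2)$ and $l_2=g(k_1)$. Count the lattice points of the region $k_1<k\le k_2$, $l_1<l\le g(k)$ by columns. Euler's summation formula gives
$$\text{area}+B(k_1)(l_2-l_1)+B(l_1)(k_2-k_1)-\sum_{k_1<k\le k_2}B(g(k))+O(1),$$
because $g'$ is bounded and monotone. Counting by rows gives the same expression with $\sum_{l_1<l\le l_2}B(\tilde g(l))$ in place of the last sum. The two sums differ by $O(1)$, which proves (14). ∎

## 4 Analysis of Larger Alphabets

Let $\delta_m(n)=\sup_r|D_n(r)|/d_n$ for the class $\mathcal M_0(m)$. By (1) and (4), it suffices to bound $\delta_m(n)$.

Put $t_k=k^ke^{-k}/k!$, with $t_0=1$. This sequence is decreasing, and $t_k=(2\pi k)^{-1/2}(1+O(1/k))$. Its $j$-fold convolution therefore satisfies $t^{*j}(n)\asymp(n+1)^{j/2-1}$. Words with letter counts $k_1,\dots,k_m$ have total weight $t_{k_1}\cdots t_{k_m}/t_n$, and for them $-\lg M(x)=n\lg n-\sum_ik_i\lg k_i$. With $z_h(k)=t_k\,e(-hk\lg k)$, (T1) yields
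$$\delta_m(n)\ll\frac1J+\sum_{1\le h\le J}\frac{|z_h^{*m}(n)|}{h\,n^{m/2-1}} .\tag{15}$$

### 4.1 Proof of Theorem 3

**Lemma 6.** *For $1\le h\le n^{13/25}$ and all real $\alpha$,*
$$\sum_{0<k<n}A_n(k)\,e(hf_n(k)+\alpha k)\ll n^{11/50}\ln n.$$

**Proof.** Blocks with $K<1$ contribute $O(1)$ by (10). Apply Lemma 4 to each of the other $O(\ln n)$ blocks. With $p=p(\xi)$,
$$\phi^{(4)}(\xi)=(\ln2)^3\,p(1-p)\big(1-6p(1-p)\big),$$
which has two zeros, both simple. Let $\sigma$ be the smaller of 1 and the distance from $\xi$ to these zeros. As a function of the integer variable $h\xi+\alpha$, the phase $nh\phi(\xi)$ has fourth derivative of size $\asymp\sigma Kh^{-3}$.

Only $O(1)$ terms have $\sigma<1/h$. Split the rest dyadically in $\sigma$, and use (T2) with $q=4$ and $U\asymp\sigma h$. Both resulting terms contain positive powers of $\sigma$, so the block is
$$\ll1+K^{1/14}h^{2/7}+h^{13/28}K^{-1/14}.$$
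It is also $O(K^{1/2})$, and $\min(K^{1/2},h^{13/28}K^{-1/14})\le h^{13/32}$. Each block is thus $O(n^{1/14}h^{2/7}+h^{13/32})=O(n^{11/50})$. ∎

We next prove that
$$z_h^{*3}(n)\ll n^{-1/50}\ln^2n\qquad(1\le h\le n^{13/25}).\tag{16}$$
Choose an integer $\tau_0\ge1$ with $2^{\tau_0}\asymp hn^{1/25}$, and put $\chi(\xi)=\sum_{|\tau|\le\tau_0}w(\xi-\tau)$. In the sum over $k_1+k_2+k_3=n$, insert $1=\chi+(1-\chi)$, evaluated at $\lg(k_2/k_1)$. We set $\chi=0$ if $k_1k_2=0$.

*The part with $1-\chi$.* Here $\min(k_1,k_2)\le n2^{-\tau_0}$. By symmetry, fix $k_1$ as the smaller of the two and sum over $k_2$. Up to a constant, the phase is $hf_{n-k_1}(k_2)$. On a dyadic range $\min(k_2,k_3)\asymp K$, its second derivative has size $h/K$, and the weight $t_{k_2}t_{k_3}(1-\chi)$ has supremum and total variation $O((Kn)^{-1/2})$. By (T2) with $q=2$, the range contributes $O(\sqrt{h/n})$. Terms with $k_2k_3=0$ obey the same bound. This part is therefore
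$$\ll\sqrt{h/n}\,\ln n\sum_{k_1\le n2^{-\tau_0}}t_{k_1}\ll(h2^{-\tau_0})^{1/2}\ln n\ll n^{-1/50}\ln n .$$

*The part with $\chi$.* Fix $l=k_1+k_2\ge1$. Now $\min(k_1,k_2)\gg l2^{-\tau_0}$, so Stirling's formula and Lemma 4 give
$$\sum_{k_1+k_2=l}t_{k_1}t_{k_2}\,\chi\,e(hf_l(k_1))=\frac1{2\pi}\sqrt{\frac{\ln2}{hl}}\sum_{h\xi\in\mathbb Z}\chi(\xi)\,e\Big(lh\phi(\xi)-\frac18\Big)+O\Big(\frac{2^{\tau_0/2}}l+\frac{2^{\tau_0}}{h^{1/2}l^{3/2}}\Big).$$
We multiply by $t_{n-l}\,e(hf_n(l)-hn\lg n)$ and sum over $1\le l\le n$, with $f_n(n)=0$. The errors contribute
$$\ll n^{-1/2}\big(2^{\tau_0/2}\ln n+2^{\tau_0}h^{-1/2}\big)\ll n^{-1/5}.$$
For each of the $O(h\ln n)$ values of $\xi$, Lemma 6 gives
$$\sum_{l=1}^n\frac{t_{n-l}}{\sqrt l}\,e\big(hf_n(l)+lh\phi(\xi)\big)=\frac1{\sqrt{2\pi n}}\sum_{0<l<n}A_n(l)\,e\big(hf_n(l)+lh\phi(\xi)\big)+O(n^{-1/2})\ll n^{-14/50}\ln n .$$
The main terms thus contribute $O(h^{1/2}n^{-14/50}\ln^2n)$. This proves (16).

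Taking $J=n^{13/25}$ in (15) gives $\delta_3(n)\ll n^{-13/25+\varepsilon}$. For $m>3$, fix $k_4,\dots,k_m$ and put $l=k_1+k_2+k_3$. The conditional weights of $(k_1,k_2,k_3)$ are those of the ternary problem of length $l$, and $-\lg M(x)$ differs from its ternary counterpart by a constant. Hence, with the convention $\delta_3(0)=1$,
$$\delta_m(n)\le\sum_{l=0}^n\frac{t^{*3}(l)\,t^{*(m-3)}(n-l)}{t^{*m}(n)}\,\delta_3(l)\ll n^{1-m/2}\sum_{l=0}^n(l+1)^{-1/50+\varepsilon}(n-l+1)^{(m-5)/2}\ll n^{-13/25+\varepsilon}.$$
This proves Theorem 3. ∎

### 4.2 Proof of Theorem 4

Let $1\le h\le n^A$ and $S(\alpha)=\sum_{k=0}^nz_h(k)e(k\alpha)$. The terms with $k\le\sqrt n$ contribute $O(n^{1/4})$. On a dyadic range $k\asymp K\ge\sqrt n$, the $q$th derivative of the phase has size $hK^{1-q}$ for $q\ge2$. Take the least $q\ge2$ with $hK^{1-q}\le K^{-1/2}$. Then $hK^{1-q}\ge K^{-3/2}$, and $q$ is bounded in terms of $A$. By (T2), the unweighted partial sums over the range are $O(K^{1-1/(4Q)})$.

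Partial summation now gives $\sup_\alpha|S(\alpha)|\ll n^{1/2-\eta}$ for some $\eta=\eta(A)>0$. Since $\int_0^1|S|^2=\sum_{k\le n}t_k^2\ll\ln n$,
$$|z_h^{*m}(n)|\le\int_0^1|S(\alpha)|^m\,d\alpha\ll n^{(m-2)(1/2-\eta)}\ln n .$$
With $J=n^A$, inequality (15) yields $\delta_m(n)\ll n^{-A}+n^{-(m-2)\eta}\ln^2n$. This is $O(n^{-A})$ as soon as $(m-2)\eta>A$. ∎
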